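# Residual Exploration Without the Model: Near-Minimax Regret from Fitted Values Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Call an exploration rule *blind* if it sees only the rewards and the fitted values of a reward model trained on the real data. It has no access to features or to the model class, and it cannot refit on altered data. Residual bootstrap exploration aims at such a rule. However, the established guarantees for blind rules are of order $\sqrt{Kn}$ with $K$ arms and $n$ rounds, which is the rate available with no model.

We show that one blind rule is nearly minimax optimal for all finite model classes at once. For Bernoulli rewards and the posterior-mean predictor of a class $\mathcal F$, its worst-case regret is $O\big(H^2\log n\,(\mathfrak M_n(\mathcal F)+\sqrt n+K^4)\big)$. Here $H=\log(n|\mathcal F|)$, and $\mathfrak M_n(\mathcal F)$ is the minimax regret of a learner that knows $\mathcal F$. The rule reads the model's uncertainty from the way its residuals respond to new observations.

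Simpler variants match the eluder-dimension bound and the Bayesian decision-estimation bound, with additive terms linear in $K$. For ridge regression we obtain $\tilde O(d\sqrt n+K)$. If the predictor is only assumed to be accurate, $\sqrt{Kn}$ is unavoidable.

## 1 Introduction

A reward model lets a bandit algorithm share information across arms, so that regret depends on the complexity of the model instead of the number of arms $K$. Algorithms that realize this gain look inside the model. They invert a design matrix, search a confidence set, sample a posterior, or refit on perturbed data.

Wu, Wang, Li and Cheng (2022), following Wang et al. (2020), propose to separate exploration from modelling. The user fits a model to the real data, and a model-independent routine turns its residuals into exploration. For ridge regression, their `LinReBoot` is stated to have regret $\tilde O(d\sqrt n)$ plus a term of order $K$, up to logarithms.

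That bound is not established by their proof. Their Lemma A.2 sums the bootstrap standard deviations as a harmonic series. These are of order $j^{-1/2}$ at the $j$-th pull of an arm, so the sum can be of order $\sqrt{Kn}$. The question behind their proposal therefore remains: **Can one exploration rule, using only fitted values and residuals, obtain the regret that the underlying model makes possible?**

**Contributions.** We answer yes for Bayesian predictors and for ridge regression. The useful signal is how a residual changes when the model absorbs an observation.

- One blind rule, `ReProbe`, competes with the minimax regret of every finite model class, without knowing the class or its minimax regret (Theorem 5.1).
- An index variant matches the eluder-dimension bound of optimistic algorithms. Its additive cost is optimal up to logarithms (Theorems 5.2 and 5.5).
- A variant based on learning progress matches the Bayesian decision-estimation bound, using fitted values accurate only to $1/n$ (Theorem 5.3).
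- For ridge regression, a blind rule attains $\tilde O(d\sqrt n+K)$ (Theorem 5.4).
- Predictive accuracy alone cannot improve on $\sqrt{Kn}$, even for a class of two models (Theorem 5.5).

**Related Works.** Inverse-gap weighting is the standard blind rule (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Its regret contains a factor $\sqrt K$. Methods that remove this factor use the features (Zhu et al., 2022), the class (Russo and Van Roy, 2013; Foster et al., 2021), or refits on altered data (Kveton et al., 2019). Ben Yahmed et al. (2026) weaken the LinUCB bonus but still use the design matrix. Recent black-box proposals use randomness in training (Li et al., 2026) or resample the data given to the predictor (Gupta et al., 2026). We know of no earlier proof that a blind rule inherits the structure of a general model.

Several ingredients are known. Rewarding a decrease in prediction error goes back to Schmidhuber (1991). The closest precedent is Bellemare et al. (2016), who derive pseudo-counts from a density model's predictions before and after an update. The link between predictive probabilities and moments is classical (de Finetti, 1937). We tilt the posterior toward optimistic models as in Zhang (2022), and choose arms by a ratio as in Russo and Van Roy (2018). Lemma 5.8 adapts the lower-bound arguments of Foster et al. (2023) and Glasgow and Rakhlin (2023). Theorem 5.5(a) uses moment matching (Lepski et al., 1999).

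**Notations.** Let $[K]=\{1,\dots,K\}$ and $f^{\max}=\max_k f(k)$. For a law $\nu$ on $\mathcal F$, write $\nu[h]=\sum_f\nu(f)h(f)$. The number of pulls of arm $k$ before round $t$ is $s_{k,t}$. The letters $c,C$ denote positive universal constants. Throughout, $K\ge2$ and $n\ge\max(K,100)$.

## 2 Stochastic Bandit with a Hidden Model

**Blind rules.** Before round $t$, a predictor reports fitted values $\hat\mu_{k,t}$ for $k\in[K]$. The rule pulls $I_t$ and receives a reward $Y_t$ with mean $\mu_{I_t}$. The predictor is then updated with $(I_t,Y_t)$. The residuals before and after the update are
$$e_t=Y_t-\hat\mu_{I_t,t},\qquad e_t'=Y_t-\hat\mu_{I_t,t+1}.$$
A rule is *blind* if its choices depend only on past actions, rewards and reported fitted values, on stated scalar inputs, and possibly on independent randomness.

**Regret.** With $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, let $R_n=\mathbb E\sum_{t\le n}\Delta_{I_t}$.

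**Assumption 1** (Model class). Rewards are Bernoulli, and $\mu$ belongs to a finite set $\mathcal F\subset[1/4,3/4]^K$.

**Assumption 2** (Predictor). The fitted values are $\hat\mu_{k,t}=\nu_t[f(k)]$, where $\nu_t$ is the posterior before round $t$ under a prior $\pi$ on $\mathcal F$. The rule is given an integer $H\ge\log(n/\min_f\pi(f))$.

This predictor is exponential weights with logarithmic loss. The rule knows neither $\mathcal F$ nor $\pi$. Except in Theorem 5.3, $\mu$ is arbitrary and is not drawn from $\pi$. Note that $n|\mathcal F|\le e^H$.

**Benchmarks.** The minimax regret is $\mathfrak M_n(\mathcal F)=\inf\max_{\mu\in\mathcal F}R_n$, where the infimum is over all policies, including those designed for $\mathcal F$.

The eluder dimension $d_E$ at scale $1/n$ is the largest length of an arm sequence $k_1,k_2,\dots$ with the following property. For some $\varepsilon\ge1/n$ and every $j$, there are $f,f'\in\mathcal F$ with
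$$\sum_{i<j}(f-f')(k_i)^2\le\varepsilon^2<(f-f')(k_j)^2.$$

The squared-loss decision-estimation coefficient, in its Bayesian form, is
$$\operatorname{dec}_\gamma=\sup_\nu\min_k\big\{\nu[f^{\max}-f(k)]-\gamma\operatorname{Var}_\nu f(k)\big\}\ge0 .$$

## 3 Residual Response Exploration

### 3.1 `ReProbe` Principle

A blind rule cannot ask the predictor about hypothetical data. It can, however, choose which real data the predictor receives. Three patterns of pulls are useful, whatever rewards they produce (Lemma 5.6).

**1) One pull gives a variance.** The posterior variance $v_t=\operatorname{Var}_{\nu_t}f(I_t)$ satisfies
$$v_t=(1-|e_t|)\,|e_t-e_t'|. \tag{1}$$

**2) Repeated pulls give moments.** Pulling arm $i$ for $m$ consecutive rounds reveals the first $m$ posterior moments of $f(i)$.

**3) Interleaved pulls give dependence.** A *probe* $(i,k)$ consists of $m$ pulls of $i$, one pull of $k$, and $8m$ further pulls of $i$. It reveals how informative arm $k$ is about the models under which arm $i$ is good.

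### 3.2 `ReProbe` Algorithm

Set $\rho=2^{-14}H^{-2}$ and $m=\lceil C_0H\sqrt n\rceil$, with $C_0$ from Lemma C.2. For $w\ge n^{-1/2}$, that lemma gives a polynomial $\phi:[0,1]\to[0,1]$ of degree at most $m$ such that
$$\phi\le e^{-5H}\text{ on }[0,U],\qquad \phi\ge\tfrac12\text{ on }[U+w,1]. \tag{2}$$

Given a set of arms $\mathcal A$ and a vector $a$, a *survey* runs the probes $(i,k)$ for all $i\in\mathcal A$ and $k\in[K]$. Each probe estimates the posterior expectations of $\phi(f(i))$ and $\phi(f(i))(f(k)-a_k)^2$ at its own starting time. Let $\hat M_k$ be the sum over $i$ of the second estimates. Let $\hat M_0$ be the sum of the first estimates from the probes $(i,1)$.

> **Algorithm 1: `ReProbe`** (inputs $n,K,H$; halted after round $n$)
>
> **Warm-up.** Pull every arm $K/\rho$ times. Run $10K^2m/\rho$ passes of successive elimination (Lemma C.3), and let $\mathcal A$ be the survivors. Set $L=1/4$ and $w=1/10$. The *fallback list* initially consists of arm 1.
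>
> **Stage.** If $w<n^{-1/2}$, commit. Otherwise set $U=L+3w$, take $\phi$ as in (2), and start an empty list. Repeat the following, each time with $a$ equal to the current vector of fitted values.
>
> 1. If $\max_ka_k\ge L+2w$, pull a maximizer once and append it to the list. If the list has length $\lceil2H/w^2\rceil$, make it the fallback, set $L\leftarrow L+w$, and end the stage.
> 2. Otherwise run a survey.
>    - (a) If $\hat M_0<e^{-2H}$, end the stage.
>    - (b) Otherwise let $k$ maximize $\hat r_k=\hat M_k/(\hat M_0(U-a_k))$. If $\hat r_k<1/(nw)$, commit.
>    - (c) Otherwise pull $k$ for $\lfloor\rho s_k\rfloor$ rounds, where $s_k$ is its count before the survey.
>
> When a stage ends, set $w\leftarrow4w/5$ and begin the next stage.
>
> **Commit.** Cycle through the fallback list for all remaining rounds.

### 3.3 Efficient Implementations

The following variants use no probes and read only the fitted value of the pulled arm.

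**Moment index (`ReProbe-M`).** Run $2H$ passes of successive elimination and give each survivor the index $+\infty$. Then repeatedly pull the survivor with the largest index for a block of $2H$ rounds. After a block on arm $k$ that began in round $t$, reset its index to
$$\hat\mu_{k,t}+2\,\nu_t\big[(f(k)-\hat\mu_{k,t})^{2H}\big]^{1/(2H)}.$$

**Learning progress (`ReProbe-P`).** The extra input is $\gamma\ge1$. Put $r=\lceil\log_2n\rceil$, $J=248Hr+1$ and $L_0=1/2$. Run levels $\ell=0,\dots,\ell_*$, where $\ell_*=\lfloor\log_2(n/(\gamma J))\rfloor$. If $n<\gamma J$, play arbitrarily.

A level consists of $J$ sweeps through the arms. In a sweep, pull each arm in turn until a pull satisfies
$$256\,\gamma v_t\le2^{-\ell}+(L_\ell-\hat\mu_{I_t,t})_+, \tag{3}$$
with $v_t$ computed from (1). Record $\hat\mu_{I_t,t}$ at this *final* pull. The arm with the largest record is the *leader* of the sweep. Let $L_{\ell+1}$ be the median of the $J$ leaders' records. After the last level, run successive elimination on its leaders.

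**Ridge regression (`LinReProbe`).** The inputs are a noise level $\sigma$ and a number $\sqrt\lambda S$. All indices start at $+\infty$, and the arm with the largest index is pulled. After round $t$, reset the index of $I_t$ to
$$\hat\mu_{I_t,t+1}+\beta_t\sqrt{1-e_t'/e_t},\qquad \beta_t=\sigma\Big(2\log n+\sum_{u\le t}\log\frac{e_u}{e_u'}\Big)^{1/2}+\sqrt\lambda S .$$

## 4 Optimism Design

**Tilted posterior.** The true model may have posterior mass as small as $e^{-H}$, so the posterior variance can miss it. A stage of Algorithm 1 therefore works with
$$\Phi(f)=\sum_{i\in\mathcal A}\phi(f(i)),\qquad p_t(f)=\frac{\nu_t(f)\Phi(f)}{\nu_t[\Phi]}. \tag{4}$$
If $\nu_t[\Phi]$ is very small, then $\mu^*<U+w$. Otherwise $p_t$ concentrates on models that promise a reward of at least $U$.

**Information per unit of regret.** The quantity $\hat r_k$ estimates $p_t[(f(k)-a_k)^2]/(U-a_k)$. If this ratio were small at every arm, even a learner that knows $\mathcal F$ would have large regret (Lemma 5.8). This is how $\mathfrak M_n(\mathcal F)$ enters the analysis without being an input.

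**Stability of measurement.** A survey consists of real pulls, so it changes the posterior that it measures. The warm-up and the block lengths ensure that a survey and its block multiply each count by at most $1+2\rho$. The posterior then changes by only a constant factor, outside a set of negligible mass (Lemma 5.7).

For the analysis, let $\Lambda_t(f)$ be the likelihood ratio of $f$ to $\mu$ on the data before round $t$. Define
$$Z_t=\pi[\Lambda_t],\qquad \xi_k(f)=(f(k)-\mu_k)^2,\qquad D_t=\sum_ks_{k,t}\,\xi_k .$$
Then $\nu_t=\pi\Lambda_t/Z_t$ and $Z_t\ge\pi(\mu)\ge e^{-H}$.

## 5 Formal Results

### 5.1 Regret Bounds

**Theorem 5.1.** Under Assumptions 1 and 2, for every $\mathcal F$, $\pi$ and $\mu\in\mathcal F$, `ReProbe` satisfies
$$R_n\le C\,H^2\log n\,\big(\mathfrak M_n(\mathcal F)+\sqrt n+K^4\big).$$

*Proof.* See Appendix A.1.

Thus, for $n\ge K^8$, the rule is within a factor $O(H^2\log n)$ of optimal on every class whose minimax regret is at least $\sqrt n$. This includes classes in which suboptimal arms must be pulled for their information.

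**Theorem 5.2.** Under Assumptions 1 and 2, for every $\mu\in\mathcal F$, `ReProbe-M` satisfies
$$R_n\le C\sqrt{d_EHn}+CK\sqrt{H\log n}.$$

*Proof.* See Appendix A.2.

The first term is the bound that Russo and Van Roy (2013) obtain with full access to $\mathcal F$.

**Theorem 5.3.** Under Assumptions 1 and 2, let $\mu\sim\pi$. The fitted values may be rounded before they are reported, with error at most $1/n$. For every $\gamma\ge1$, `ReProbe-P` satisfies
$$\mathbb E_{\mu\sim\pi}R_n\le Cn\big(\operatorname{dec}_\gamma+1/\gamma\big)+C(\gamma+K)H\log^2n .$$

*Proof.* See Appendix A.3.

With full access, the corresponding bound is of order $n\operatorname{dec}_\gamma+\gamma\log|\mathcal F|$ (Foster et al., 2021).

**Theorem 5.4.** Let $\mu_k=\langle x_k,\theta\rangle$ in $\mathbb R^d$, with $\|x_k\|\le1$ and $\|\theta\|\le S$. Let the noise be conditionally $\sigma$-sub-Gaussian and atomless, and let the predictor be ridge regression with penalty $\lambda$. With $G=d\log(1+n/(d\lambda))$, `LinReProbe` satisfies
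$$R_n\le2\big(\sigma\sqrt{G+2\log n}+\sqrt\lambda S\big)\sqrt{nG}+2S(K+1).$$

*Proof.* See Appendix A.4.

This is the rate sought by Wu et al. (2022). The rule uses neither the features nor $d$.

### 5.2 Limits of Blind Exploration

**Theorem 5.5.** Fix any blind rule.

(a) Let $m\ge1$ be an integer, $n\ge2Km$ and $H=\lceil6m\log n\rceil$. Some instance satisfying Assumptions 1 and 2 has $d_E\le1$ and $R_n\ge K\sqrt m/128$.

(b) There are a class of two models and a predictor with the following properties. Under either model and every policy, $\mathbb E\sum_t(\hat\mu_{I_t,t}-\mu_{I_t})^2\le1$. Under one of the models, the rule has $R_n\ge\sqrt{(K-1)n}/512$.

*Proof.* See Appendix A.5.

Part (a) shows that the additive term in Theorem 5.2 is optimal up to a factor $O(\log n)$, even with exact fitted values. Part (b) shows that Assumption 2 cannot be replaced by the usual regression-oracle guarantee.

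### 5.3 Validate Residual Readouts

**Lemma 5.6.** Identity (1) holds, and the following are true for any realized rewards.

(a) Suppose arm $i$ is pulled in rounds $t,\dots,t+m-1$. A blind rule can compute $\nu_t[q(f(i))]$ and $\nu_t[q(f(i))f(k)]$ for every $k$ and every polynomial $q$ of degree at most $m$.

(b) Let $\phi:[0,1]\to[0,1]$ be a polynomial of degree at most $m$. A probe $(i,k)$ begun in round $t$ gives $\nu_t[\phi(f(i))]$ exactly, and gives $\nu_t[\phi(f(i))(f(k)-a_k)^2]$ within $2e^{-m/4}$.

*Proof.* See Appendix B.1.

### 5.4 Validate Good Event

**Lemma 5.7.** On an event $\mathcal E$ of probability at least $1-4/n$, the following hold for all $t\le n+1$.

(a) $Z_t\le n$, and hence $\nu_t(\mu)\ge e^{-H}$.

(b) $\nu_t(D_t>x)\le e^{3H-x}$ for all $x$.

(c) $\sum_{u<t}(\hat\mu_{I_u,u}-\mu_{I_u})^2\le2H$.

(d) Suppose $t_0\le t$ and $s_{k,t}\le(1+2\rho)s_{k,t_0}$ for all $k$. Then every $h:\mathcal F\to[0,1]$ satisfies $\nu_t[h]\le8\nu_{t_0}[h]+e^{-7H}$, and the same holds with $t$ and $t_0$ exchanged.

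*Proof.* See Appendix B.2.

### 5.5 Validate Optimism

**Lemma 5.8.** Put $B=\mathfrak M_n(\mathcal F)+\sqrt n$. Let $p$ be a law on $\mathcal F$ with $p(f^{\max}\ge U)\ge1/2$. Let $a\in[1/4,3/4]^K$ satisfy $U-a_k\ge4B/n$ for all $k$. Then some arm has
$$p\big[(f(k)-a_k)^2\big]\ge\frac{U-a_k}{480B}.$$

*Proof.* See Appendix B.3.

**Lemma 5.9.** Let $t_0$ be a stopping time. Let $\Phi:\mathcal F\to[0,K]$ be nonzero and determined before round $t_0$, and let $p_t\propto\nu_t\Phi$. On $\mathcal E$, except on an event of probability $n^{-2}$, every $t\in[t_0,n]$ with $\nu_t[\Phi]\ge e^{-4H}$ satisfies
$$\sum_{u=t_0}^tp_u[\xi_{I_u}]\le30H^2 .$$

*Proof.* See Appendix B.4.

Lemma 5.8 supplies an arm with enough information per unit of regret. Lemma 5.9 bounds the total information that a stage can collect.

## 6 Conclusion

Exploration can be separated from the reward model. The fitted values of a Bayesian predictor, observed along the real data alone, are enough to compete with a learner that knows the model class.

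Theorems 5.1 and 5.2 assume exact fitted values, and Algorithm 1 is not intended as a practical procedure. Theorem 5.3 tolerates rounding but bounds Bayesian regret. We do not know the best dependence on $H$ and $K$ in Theorem 5.1. All results concern a fixed set of arms.

## A Proofs of Main Results

### A.1 Proof of Theorem 5.1

Let $B=\mathfrak M_n(\mathcal F)+\sqrt n$. There are $O(\log n)$ stages. We work on the events of Lemmas 5.7 and C.3. We also work on the events of Lemma 5.9, applied to each stage whose $\Phi$ is nonzero, and once to $\Phi\equiv1$ from round 1. The complement has probability $O(1/n)$ and contributes $O(1)$ to the regret.

**Step 1: Surveys are accurate.** Consider a survey begun in round $t_0$. It pulls each survivor at most $10Km$ times and every other arm at most $K$ times. By the warm-up, each arm $k$ receives at most $\rho s_{k,t_0}$ pulls. Lemma 5.7(d) therefore applies throughout the survey and the block that follows it.

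Define
$$M_0=\nu_{t_0}[\Phi],\qquad M_k=\nu_{t_0}\big[\Phi(f)(f(k)-a_k)^2\big].$$
We have $2e^{-m/4}\le e^{-7H}$ and $9K\le e^{2H}$. Lemmas 5.6(b) and 5.7(d) then give, for $0\le k\le K$,
$$\hat M_k\le8M_k+e^{-5H},\qquad M_k\le8\hat M_k+e^{-5H}. \tag{5}$$

Suppose $\hat M_0\ge e^{-2H}$. Then $\hat M_0/16\le M_0\le9\hat M_0$. The ratios $Q_k=M_k/M_0$ and $\hat Q_k=\hat M_k/\hat M_0$ satisfy
$$\hat Q_k\le128Q_k+16n^{-3},\qquad Q_k\le128\hat Q_k+16n^{-3}. \tag{6}$$
By (2), we also have
$$p_{t_0}(f^{\max}<U)\le Ke^{-5H}/M_0\le1/2. \tag{7}$$

**Step 2: An invariant.** We claim that in every stage $\mu^*\le L+5w$, and the average mean of the fallback list is at least $L$. Both statements hold initially.

Put $N=\lceil2H/w^2\rceil$. By Lemma 5.7(c) and Cauchy–Schwarz, the absolute prediction errors over the pulls of line 1 sum to at most $\sqrt{2HN}\le wN$. A full list therefore has average mean at least $L+w$. So line 1 preserves the invariant.

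If $\mu^*\ge L+4w$, then $\Phi(\mu)\ge1/2$, because an optimal arm is in $\mathcal A$. Hence $M_0\ge e^{-H}/2$, and (5) gives $\hat M_0\ge e^{-2H}$. Line 2(a) thus ends the stage only when $\mu^*<L+4w$, which also preserves the invariant.

The pulls of line 1 cost at most $3wN+wN\le CH/w$ per stage. Their total cost is $O(H\sqrt n)$.

**Step 3: The selected ratio is large.** Suppose line 2(b) is reached. Write $g_k=U-a_k$, so that $g_k>w$ for all $k$.

If $w\ge4B/n$, then (7) and Lemma 5.8 give an arm with
$$Q_k\ge\frac{g_k}{480B}\ge\frac1{120n}.$$
By (6), this arm has $\hat Q_k\ge Q_k/256$. Hence $\max_k\hat r_k\ge c/B$.

It follows that the algorithm commits only when $nw\le CB$. By the invariant, the complete fallback cycles cost at most $5wn\le CB$. An incomplete cycle costs at most one copy of the list, which is $O(H\sqrt n)$.

If line 2(c) is reached, the selected arm has $\hat r_k\ge c/B$. We have just shown this for $w\ge4B/n$, and otherwise it follows from $\hat r_k\ge1/(nw)$. Also $\hat Q_k\ge g_k/(nw)>1/n$, so (6) gives $Q_k\ge\hat Q_k/256$. Therefore
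$$g_k\le CB\,Q_k. \tag{8}$$

**Step 4: Cost of the blocks.** For the selected arm,
$$\Delta_k\le L+5w-\mu_k\le3g_k+|a_k-\mu_k|.$$
We use three elementary bounds:
$$Q_k\le2p_{t_0}[\xi_k]+2(a_k-\mu_k)^2,\qquad (a_k-\mu_k)^2\le\nu_{t_0}[\xi_k],\qquad |z|\le Bz^2+1/B.$$
Together with (8), they give
$$\Delta_k\le CB\big(p_{t_0}[\xi_k]+\nu_{t_0}[\xi_k]\big)+1/B .$$

Let $t$ be a round of the block. Since $M_0\ge e^{-2H}/16$, Lemma 5.7(d) gives $e^{-4H}\le\nu_t[\Phi]\le9M_0$. Applying that lemma also to $\Phi\xi_k/K$ and to $\xi_k$ yields
$$\Delta_{I_t}\le CB\big(p_t[\xi_{I_t}]+\nu_t[\xi_{I_t}]+n^{-2}\big)+1/B .$$
Apply Lemma 5.9 at the last block round of each stage. Since $n/B\le B$, all blocks together cost $O(BH^2\log n)$.

**Step 5: Cost of the warm-up and surveys.** Put $s_0=10K^2m/\rho$ and recall that $\log n\le H$. The warm-up costs at most
$$K^2/\rho+CK\sqrt{s_0\log n}\le CH^2K^2n^{1/4}.$$
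Survivors have gap at most $C\sqrt{\log n/s_0}$. One survey therefore costs at most
$$CK^2m\sqrt{\log n/s_0}+K^2\le C(Kn^{1/4}+K^2).$$
Each complete block multiplies one count by at least $1+\rho/2$. There are thus $O(KH^2\log n)$ blocks, and the same bound holds for the number of surveys.

The total cost in this step is $O\big(H^2\log n\,(K^2n^{1/4}+K^3)\big)$. Since $K^2n^{1/4}\le K^4+\sqrt n$, the theorem follows. ∎

### A.2 Proof of Theorem 5.2

The indices are computable by Lemma 5.6(a). Work on the events of Lemmas 5.7 and C.3. The warm-up and the last block of each arm together cost $O(K\sqrt{H\log n})$.

Consider a complete block $b$ on arm $k$, begun in round $t$. Let $\|\cdot\|$ be the $L^{2H}(\nu_t)$ norm. Since $\nu_t(\mu)^{1/(2H)}\ge1/2$,
$$|\mu_k-\hat\mu_{k,t}|\le2\|f(k)-\hat\mu_{k,t}\|.$$
Every stored index is thus at least the mean of its arm. If $k$ is selected again, its index is at least $\mu^*$, so
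$$\Delta_k\le4\|f(k)-\hat\mu_{k,t}\|\le8\|f(k)-\mu_k\|.$$

For $j\ge0$, let $W_{b,j}$ be the maximum of $|f(k)-\mu_k|$ over $\{f:D_t(f)\le2H(j+2)\}$. By Lemma 5.7(b), the complement of this set has mass at most $e^{-2Hj}$. Minkowski's inequality gives
$$\|f(k)-\mu_k\|\le\sum_{j\ge0}e^{1-j}W_{b,j}.$$

There are $N\le n/(2H)$ complete blocks. For fixed $j$, the maximizers defining $W_{b,j}$ satisfy the hypothesis of Lemma C.4 with $\beta=j+2$. Integrating its bound over $\varepsilon\in[1/n,1]$ gives
$$\sum_bW_{b,j}\le N/n+d_E+4\sqrt{(j+2)d_EN}.$$
The remaining blocks therefore cost $O(1+d_EH+\sqrt{d_EHn})$. If $d_EH\le n$, the middle term is absorbed by the last. Otherwise the theorem is trivial. ∎

### A.3 Proof of Theorem 5.3

We may assume $\gamma J\le n$. Put $\kappa=\operatorname{dec}_\gamma+1/\gamma$ and $\varepsilon_\ell=2^{-\ell}$. We analyze the run without halting it, and count only the regret of its first $n$ rounds. Expectations include $\mu\sim\pi$.

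Let $a$ be the reported value before a pull in round $t$, and let $\bar v=\nu_t[(f(I_t)-a)^2]$. The value computed from (1) is within $4/n$ of both $v_t$ and $\bar v$. Since $\varepsilon_\ell\ge\gamma J/n\ge2048\gamma/n$, test (3) implies
$$256\gamma\bar v\le2\varepsilon_\ell+(L_\ell-a)_+\quad\text{at final pulls}, \tag{9}$$
$$256\gamma v_t\ge\varepsilon_\ell/2+(L_\ell-a)_+\quad\text{at other pulls}. \tag{10}$$

**Step 1: Total variance.** By Pinsker's inequality, $2v_t$ is at most the conditional mutual information between $\mu$ and $Y_t$. After any stopping time, the expected remaining sum of the $v_t$ is therefore at most $\log|\mathcal F|\le H$. Restart each time the sum grows by another $2H$ and apply Markov's inequality. This gives
$$\mathbb P\Big(\sum_tv_t\ge3Hr\Big)\le2^{-r}\le1/n. \tag{11}$$
By (10), every sweep ends almost surely.

**Step 2: Most sweeps are stable.** For a sweep, let $\tau_k$ be the round of the final pull of arm $k$, and let $\nu$ be the posterior after the sweep. Define
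$$G=\{f:\nu(f)\le4\nu_{\tau_k}(f)\text{ for all }k\}.$$
Call the sweep *good* if $\mu\in G$ and $\nu(G)\ge1/2$.

Given $\mu$, the process $X_t=1/\nu_t(\mu)=Z_t/\pi(\mu)$ is a martingale and is at least 1. Place a mark at any sweep boundary. Place a new mark whenever $X_t/X_\sigma\notin(1/2,2)$, where $\sigma$ is the latest mark. Let $N_t$ count the new marks. Each later sweep with $\mu\notin G$ produces at least one.

Put $\alpha=3/\sqrt8$. For $z\notin(1/2,2)$ we have $\alpha\sqrt z\le(1+z)/2$. Consequently
$$\alpha^{N_t}\sqrt{X_\sigma}\,\frac{1+X_t/X_\sigma}{2}$$
is a supermartingale, and it is at least $\alpha^{N_t}$. Average over $\mu$ under the posterior $\nu_0$ at the first mark:
$$\mathbb E\,\alpha^{N_\infty}\le\sum_f\sqrt{\nu_0(f)}\le e^{H/2}.$$
Hence $\mathbb EN_\infty\le9H$ and $\mathbb P(N_\infty\ge26H)\le1/n$.

At the end of a sweep with $\nu(G)<1/2$, the conditional probability that $\mu\notin G$ exceeds $1/2$. From any sweep boundary, the expected remaining number of such sweeps is thus at most $18H$. Restarting as in Step 1, there are fewer than $36Hr$ of them, except with probability $1/n$. Altogether, at most $J/4$ sweeps fail to be good, except with probability $2/n$.

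**Step 3: A stable sweep estimates the optimal value.** Take a sweep in level $\ell$ with $\nu(G)\ge1/2$, and put $\nu'=\nu(\cdot\mid G)$. Let $a_k$ and $\bar v_k$ belong to the final pull of arm $k$. Let $A=\max_ka_k$ and $z=2\varepsilon_\ell+(L_\ell-A)_+$.

Since $\nu'\le8\nu_{\tau_k}$,
$$\nu'[(f(k)-a_k)^2]\le8\bar v_k,\qquad \nu'[|f(k)-a_k|]\le2\gamma\bar v_k+1/\gamma. \tag{12}$$
By the definition of $\operatorname{dec}_\gamma$, some arm satisfies $\nu'[f^{\max}]\le a_k+10\gamma\bar v_k+\kappa$. The map $a\mapsto a+\frac{10}{256}(L_\ell-a)_+$ is increasing, so (9) gives
$$\nu'[f^{\max}]-A\le\tfrac{10}{256}z+\kappa .$$
Applying (9) and (12) to the leader gives $\nu'[(A-f^{\max})_+]\le\frac2{256}z+\kappa$. Combining the two bounds,
$$\nu'[|f^{\max}-A|]\le z/17+3\kappa.$$
Also $z\le2\varepsilon_\ell+\nu'[|f^{\max}-L_\ell|]+\nu'[|f^{\max}-A|]$. Rearranging,
$$\nu'[|f^{\max}-A|]\le\tfrac1{16}\big(2\varepsilon_\ell+\nu'[|f^{\max}-L_\ell|]\big)+4\kappa. \tag{13}$$

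**Step 4: Contraction.** Let $x_\ell=\mathbb E|\mu^*-L_\ell|$. At least half the sweeps of level $\ell$ have $|\mu^*-A|\ge|\mu^*-L_{\ell+1}|$. On the event of Step 2, at least $J/4$ of these are good, so
$$|\mu^*-L_{\ell+1}|\le\frac4J\sum_{\text{good sweeps}}|\mu^*-A|.$$
Condition each term on the history at the end of its sweep and apply (13). Since $1/n\le\kappa$,
$$x_{\ell+1}\le\tfrac14(2\varepsilon_\ell+x_\ell)+18\kappa .$$
By induction, $x_\ell\le2\varepsilon_\ell+24\kappa$.

By (9), (12) and (13), the leader's expected gap under $\nu'$ is at most $C(\varepsilon_\ell+\nu'[|f^{\max}-L_\ell|]+\kappa)$. Averaging over good sweeps in the same way, the best leader of the last level has expected gap $O(\varepsilon_{\ell_*}+\kappa)$.

**Step 5: Regret.** There are $O(KJ\log n)$ final pulls. Outside the event in (11), inequality (10) shows that level $\ell$ has at most $7\gamma J2^\ell$ other pulls.

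In expectation, the regret of a pull in level $\ell$ equals
$$(\mu^*-L_\ell)+(L_\ell-\hat\mu_{I_t,t}).$$
At non-final pulls, the second term is at most $256\gamma v_t+1/n$. The levels therefore cost at most
$$C\Big(KJ\log n+\gamma H+\sum_{\ell\le\ell_*}\gamma J2^\ell x_\ell\Big)\le C\big((\gamma+K)J\log n+n\kappa\big).$$
By Step 4 and Lemma C.3, the last phase costs $O(\gamma J+n\kappa+\sqrt{Jn\log n})$. Finally, $\sqrt{Jn\log n}\le n/\gamma+\gamma J\log n$ and $J=O(H\log n)$. ∎

### A.4 Proof of Theorem 5.4

Let $V_t=\lambda I+\sum_{u<t}x_{I_u}x_{I_u}^\top$ and $h_t=x_{I_t}^\top V_{t+1}^{-1}x_{I_t}$. The ridge update is $\hat\theta_{t+1}=\hat\theta_t+e_tV_{t+1}^{-1}x_{I_t}$, and $e_t\ne0$ almost surely. This gives the classical leave-one-out identity
$$e_t'/e_t=1-h_t=\det V_t/\det V_{t+1}.$$
Thus $\beta_t$ is the confidence radius of Lemma C.5, and the stored index equals $\hat\mu_{I_t,t+1}+\beta_t\sqrt{h_t}$.

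On the event of that lemma, every stored index is at least the mean of its arm. If $I_t$ is pulled again later, then $\Delta_{I_t}\le2\beta_t\sqrt{h_t}$. Moreover,
$$\sum_th_t\le\log(\det V_{n+1}/\lambda^d)\le G.$$
Cauchy–Schwarz gives the first term of the bound. The last pulls of the arms cost at most $2SK$, and the failure event contributes at most $2S$. ∎

### A.5 Proof of Theorem 5.5

For a gap $g$, let $f_0=(\frac12+g,\frac12,\dots,\frac12)$. For $k\ge2$, let $f_{k,x}$ be $f_0$ with coordinate $k$ replaced by $x$. Let $N_k$ be the total number of pulls of arm $k$.

**Part (a).** Take $g=1/(16\sqrt m)$, $x_*=\frac12+2g$, and $x_j=\frac12-j/n^2$ for $0\le j\le m$. Let $\pi_0$ be uniform on the models $f_{k,x_j}$, of which there are at most $n$.

On the $m+2$ nodes $x_*,x_0,\dots,x_m$, set $c_x=\prod_{y\ne x}(x-y)^{-1}$. These divided-difference weights annihilate polynomials of degree at most $m$. They satisfy $c_{x_*}\ge1$ and $|c_{x_j}|\le n^{2m+1}$. For $i\ge2$, define
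$$\pi_i=\pi_0+\tfrac12n^{-2m-2}\sum_xc_x\,\delta_{f_{i,x}}.$$
This is a probability measure whose atoms have mass at least $\frac12n^{-2m-2}$, so the stated $H$ is valid. On the support of any of these priors, at most one arm varies by more than $1/n$. An arm cannot repeat in an eluder sequence, so $d_E\le1$.

Each fitted value is a ratio of integrals of polynomials whose degree in $f(i)$ is at most $s_{i,t}+1$. The predictors for $\pi_0$ and $\pi_i$ therefore agree until arm $i$ has been pulled $m$ times.

Suppose the regret under prior $\pi_0$ and truth $f_0$ is less than $g(K-1)m/4$. Then some $i\ge2$ has $\mathbb P(N_i<m)\ge3/4$. Now use prior $\pi_i$ and truth $f_{i,x_*}$. Stop both experiments when $i$ is chosen for the $m$-th time. By Lemma C.1 their divergence is at most $24g^2m$, so their total variation distance is at most $1/4$.

In the second experiment, $N_i<m$ thus has probability at least $1/2$, and the regret is at least $g(n-m)/2$. In either case, some instance has regret at least $g(K-1)m/4\ge K\sqrt m/128$.

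**Part (b).** Take $g=\frac1{64}\sqrt{(K-1)/n}$ and $m=\lceil8n/(K-1)\rceil$, so that $g^2m\le9/4096$. Let $\mathbb P_0$ describe the run with truth $f_0$ and a predictor that always reports $f_0$. Some $i\ge2$ has $\mathbb E_0N_i\le n/(K-1)$. The event $E=\{N_i<m\}$ then has $\mathbb P_0(E)\ge7/8$.

Use the class $\{f_0,f_{i,1/2+2g}\}$. The predictor reports $f_0$ until arm $i$ has $m$ pulls. Afterwards it reports the posterior mean under the uniform prior. By Pinsker's inequality and the chain rule, its expected total squared error is at most $4g^2m+\frac12\log2<1$.

If $\mathbb P_0(E,N_1\le n/2)\ge7/16$, the regret under $f_0$ is at least $7gn/32$. Otherwise $\mathbb P_0(E,N_1>n/2)\ge7/16$. The stopped experiments for the two models are within total variation $\sqrt{12g^2m}\le3/16$. That event then has probability at least $1/4$ under the second model, where the regret is at least $gn/8$. ∎

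## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.6

Let $\ell_u(f)=f(I_u)$ if $Y_u=1$, and $\ell_u(f)=1-f(I_u)$ otherwise. Then $\nu_u[\ell_u]=1-|e_u|$. By Bayes' rule,
$$\hat\mu_{I_t,t+1}-\hat\mu_{I_t,t}=\frac{\operatorname{Cov}_{\nu_t}(f(I_t),\ell_t)}{\nu_t[\ell_t]}=\frac{\pm v_t}{1-|e_t|},$$
which proves (1). For $P_j=\ell_t\cdots\ell_{t+j-1}$, iterating Bayes' rule gives
$$\nu_t[P_j]=\prod_{u=t}^{t+j-1}(1-|e_u|),\qquad \nu_t[P_jf(k)]=\hat\mu_{k,t+j}\,\nu_t[P_j]. \tag{14}$$
Both quantities are observable.

(a) If all the pulls are of arm $i$, then $P_j$ is a known polynomial in $f(i)$ of degree exactly $j$. So $P_0,\dots,P_m$ span the polynomials of degree at most $m$.

(b) Write $z=f(i)$ and $y=f(k)$. Let $A(z)$ be the likelihood of the first $m$ pulls, and let $\ell(y)\in\{y,1-y\}$ be that of the middle pull. We can write
$$(y-a_k)^2=\pm y\ell(y)+(\text{an affine function of }y).$$
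Part (a) gives $\nu_t[\phi(z)]$ and the contribution of the affine function. It remains to estimate $\nu_t[\phi(z)y\ell(y)]$.

By (14), the last $8m$ pulls give $\nu_t[A(z)q(z)y\ell(y)]$ for every $q$ of degree at most $8m$. To cancel $A$, define
$$\psi(z)=\sum_{j=m}^{7m}\binom{8m}{j}z^j(1-z)^{8m-j}.$$
This polynomial is divisible by $z^m(1-z)^m$, and hence by $A$. By Hoeffding's inequality, $0\le1-\psi\le2e^{-m/4}$ on $[1/4,3/4]$. The choice $q=\phi\psi/A$ has degree at most $8m$ and gives the stated accuracy. ∎

### B.2 Proof of Lemma 5.7

Each part will follow from Ville's inequality, with failure probability at most $1/n$.

(a) The process $Z_t$ is a nonnegative martingale with initial value 1.

(b) By Lemma C.1, $\sqrt{\Lambda_t(f)}\,e^{D_t(f)/2}$ is a supermartingale. A union bound over $f$ shows that it stays below $n|\mathcal F|\le e^H$. Hence $\nu_t(f)\le\pi(f)e^{3H-D_t(f)}$.

(c) The ratio $Z_{t+1}/Z_t$ is the Bernoulli likelihood ratio of $\hat\mu_{I_t,t}$ to $\mu_{I_t}$. So $\sqrt{Z_t}\exp\big(\frac12\sum_{u<t}(\hat\mu_{I_u,u}-\mu_{I_u})^2\big)$ is a supermartingale. When it stays below $n$, the sum is at most $2\log n+\log(1/\pi(\mu))\le2H$.

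(d) Fix $f$ and $t_0$. Let $S_t$ be the martingale part of $\log(\Lambda_t(f)/\Lambda_{t_0}(f))$. By Lemma C.1 and Hoeffding's lemma,
$$\exp\big(\pm\theta S_t-8\theta^2(D_t(f)-D_{t_0}(f))\big)$$
is a supermartingale. Take $\theta=16H$. Except with probability $2e^{-4H}$, we have $|S_t|\le1/2$ whenever $D_t(f)-D_{t_0}(f)\le1/(512H)$. At these times the drift has absolute value at most $6/(512H)$, so
$$e^{-1}\le\Lambda_t(f)/\Lambda_{t_0}(f)\le e. \tag{15}$$
A union bound over $f$ and $t_0$ costs at most $2e^{-3H}\le1/n$.

Now let $\mathcal V=\{D_{t_0}\le10H\}$. The condition on the counts gives $D_t-D_{t_0}\le20\rho H\le1/(512H)$ on $\mathcal V$, so (15) holds there. By (b) and $D_t\ge D_{t_0}$, both posteriors give mass at most $e^{-7H}$ to the complement of $\mathcal V$. On $\mathcal V$, their ratio in either direction is therefore at most $e^2/(1-e^{-7H})\le8$. ∎

### B.3 Proof of Lemma 5.8

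Suppose the conclusion fails. Choose a policy whose regret is at most $B$ on every model in $\mathcal F$, and run it with mean vector $a$.

Let $\tau$ be the first time at which $\sum_{t\le\tau}(U-a_{I_t})\ge4B$. Then $\tau\le n$, and the sum at $\tau$ is at most $5B$. Put
$$T(f)=\sum_{t\le\tau}(f(I_t)-a_{I_t})^2.$$
Our supposition gives $p[\mathbb E_aT]\le5/480$. Hence some $f\in\mathcal F$ has $f^{\max}\ge U$ and $\mathbb E_aT(f)\le1/48$.

By Lemma C.1, the histories up to $\tau$ under $a$ and $f$ have divergence at most $1/8$. Their total variation distance is at most $1/4$. Markov's inequality then gives $\mathbb P_f(T(f)\le1)\ge1/2$. On this event, Cauchy–Schwarz gives
$$\sum_{t\le\tau}(f^{\max}-f(I_t))\ge4B-\sqrt n\ge3B .$$
The regret under $f$ is therefore at least $3B/2$, a contradiction. ∎

### B.4 Proof of Lemma 5.9

Put $\eta=1/H$ and
$$W_t=\sum_f\big(\pi(f)\Phi(f)\Lambda_t(f)\big)^{1-\eta}.$$
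Since $\sum_fp_t(f)^{1-\eta}\le|\mathcal F|^\eta\le e$, the share of $f$ in $W_t$ is at least $p_t(f)/e$. By Lemma C.1,
$$W_t\exp\Big(\frac1{eH}\sum_{u=t_0}^{t-1}p_u[\xi_{I_u}]\Big)$$
is a supermartingale from $t_0$ onward. Except with probability $n^{-2}$, it stays below $n^2W_{t_0}$.

On $\mathcal E$ we have $W_{t_0}\le e(KZ_{t_0})^{1-\eta}\le en^2$. If $\nu_t[\Phi]\ge e^{-4H}$, then $W_t\ge(Z_t\nu_t[\Phi])^{1-\eta}\ge e^{-5H}$. The sum through round $t$ is therefore at most $eH(1+9H)+1\le30H^2$. ∎

## C Supporting Lemmas

**Lemma C.1** (Bernoulli likelihoods). Let $p,q\in[1/4,3/4]$ and $0<\eta\le1/2$. Let $X$ be the likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$. Then
$$\mathbb E_qX^{1-\eta}\le1-\eta(p-q)^2,\qquad|\log X|\le4|p-q|,\qquad\mathrm{KL}(q,p)\le6(p-q)^2.$$
The divergence between two stopped bandit histories under the same policy is the expected sum of the per-round divergences.

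*Proof.* Hölder's and Le Cam's inequalities give $\mathbb E_qX^{1-\eta}\le(\mathbb E_q\sqrt X)^{2\eta}\le(1-(p-q)^2)^\eta$. The logarithm is 4-Lipschitz on $[1/4,3/4]$, and $\mathrm{KL}(q,p)\le(p-q)^2/(p(1-p))$. The last statement is the chain rule. ∎

**Lemma C.2** (Threshold polynomial). There is a universal $C_0\ge4$ such that, for $0<w\le1$, some polynomial $\phi:[0,1]\to[0,1]$ of degree at most $C_0H/w$ satisfies (2).

*Proof.* We follow the construction of Diakonikolas et al. (2010). Take the ramp that rises from $1/8$ to $7/8$ across $[U,U+w]$. By Jackson's theorem, a polynomial $q$ of degree $O(1/w)$ approximates it within $1/8$ on $[0,1]$. Set $\phi(z)=\mathbb P(\mathrm{Bin}(40H,q(z))\ge20H)$ and apply Hoeffding's inequality. ∎

**Lemma C.3** (Successive elimination; Even-Dar et al., 2006). In pass $s$, pull each active arm once. Then drop the arms whose sample mean is more than $2b_s$ below the largest, where $b_s=\sqrt{2\log n/s}$. With probability at least $1-2/n^2$, a best arm survives, and every survivor of pass $s$ has gap at most $4b_s$. An arm pulled $s$ times then contributes regret $O(\sqrt{s\log n})$.

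*Proof.* By Hoeffding's inequality and a union bound, with the stated probability every sample mean is within $b_s$ of its expectation. ∎

**Lemma C.4** (Russo and Van Roy, 2013; in this form, Jin et al., 2021). Let $f_b\in\mathcal F$ and $k_b\in[K]$ satisfy $\sum_{b'<b}(f_b(k_{b'})-\mu_{k_{b'}})^2\le\beta$ for every $b$. For $\varepsilon\ge1/n$, at most $(4\beta/\varepsilon^2+1)d_E$ indices $b$ have $|f_b(k_b)-\mu_{k_b}|>\varepsilon$.

**Lemma C.5** (Abbasi-Yadkori et al., 2011, Theorem 2). In the setting of Theorem 5.4, with probability at least $1-1/n$, for all $t$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\sigma\sqrt{2\log n+\log(\det V_t/\lambda^d)}+\sqrt\lambda S .$$
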